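# How much dwell-time does an exchange of slow and fast variables cost? A sharp bound for dissipative singularly perturbed linear hybrid systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben Rejeb, Morărescu, Girard and Daafouz bounded the minimum dwell-time of linear hybrid systems whose variables may pass from slow to fast and back. Their bound depends on the coupling between the variables, and it holds below a system-dependent threshold on the time-scale ratio $\varepsilon$. We determine how far both restrictions can be removed when the modes are dissipative at rate $\lambda$ and the jumps are non-expansive. With at most $n$ slow variables per mode, the dwell-time $\ln(1+4n)/(2\lambda)$ suffices for every $\varepsilon\in(0,1)$, every coupling and any number of fast variables. The least dwell-time valid for this whole class is $(\Theta+\mathcal O(n^{-1/3}\ln n))/(2\lambda)$, uniformly in $\varepsilon$, where
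$$e^{\Theta}=1+\frac n\Theta\Big(1-e^{-(1/\varepsilon-1)\Theta/n}\Big).$$
The lower bound uses two modes, no impulses and one pair of variables that exchange their nature. It also holds for fixed matrices as $\varepsilon\to0$, where it becomes $(\ln n-\ln\ln n+o(1))/(2\lambda)$ for large $n$. Requiring both modes to share one flow matrix lowers it by at most $(1+o(1))/(2\lambda)$.

## I. Introduction

Singular perturbation theory deduces the stability of a system with two time-scales from separate studies of its slow and fast parts [2]. In the presence of switches or impulses, this deduction can fail if events come too quickly [3]. A dwell-time between events restores it under suitable hypotheses [1], [4].

Guided by a problem in steel rolling, Ben Rejeb, Morărescu, Girard and Daafouz [1] introduced systems in which each mode decides which variables are slow. For small enough $\varepsilon$, they proved stability under the dwell-time
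$$\frac{\ln\gamma_{11}}{\lambda_s}+\mathcal O(\varepsilon). \tag{1}$$
Here $\lambda_s$ is a decay rate of quadratic Lyapunov norms for the reduced order modes, and $\gamma_{11}>1$ is the gain of the reduced jumps in those norms. If $\gamma_{11}\le1$, their dwell-time vanishes with $\varepsilon$.

To isolate the cost of a change of nature, consider dissipative modes and no impulses. If the variables keep their nature, the stored energy is a common Lyapunov function and no dwell-time is needed. If they do not, two estimates are available. One is (1), which is unbounded over this class already in dimension three (Section VI). The other is the usual multiple Lyapunov function estimate [7] applied to the energy. It equals $\ln(1/\varepsilon)/(2\lambda)$ and diverges as $\varepsilon\to0$. Is there a dwell-time that depends on neither the coupling nor $\varepsilon$, and how small can it be?

For dissipative modes and non-expansive jumps, we provide:

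- a stabilizing dwell-time that depends only on $\lambda$ and on the number $n$ of slow variables;
- upper and lower bounds on the worst-case dwell-time that agree up to an additive $o(1)$ as $n\to\infty$, uniformly in $\varepsilon\in(0,1)$;
- examples, optimal up to an additive constant, in which only the time-scales of two variables switch.

On this class, therefore, (1) can be replaced by $(\ln n-\ln\ln n+o(1))/(2\lambda)$, with no smallness condition on $\varepsilon$. Up to the $o(1)$ term, no smaller function of $n$ and $\lambda$ works. For an individual system, (1) may still be the smaller bound.

Later work has concentrated on the limit $\varepsilon\to0$ for a given system. Chitour, Haidar, Mason and Sigalotti [5] bound the maximal Lyapunov exponent when the variables keep their nature. Haidar, Chitour, Daafouz, Mason and Sigalotti [6] allow changes of nature and impulses. They show that, under a fixed positive dwell-time, this exponent converges to that of the reduced system. These results do not address uniformity over arbitrarily strong couplings, for which the reduced system need not be accurate at a given $\varepsilon$.

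The closest precedent for our upper bound is the inequality
$$|f(t)|^2\le \frac N\delta\int_{t-\delta}^{t+\delta}|f|^2$$
of Borwein and Erdélyi for sums of $N$ exponentials [8], [9]. We borrow its principle of combining shift invariance with a dimension count. Applied directly, it would give a dwell-time logarithmic in the total dimension. Two determinant estimates remove the fast variables from the count and give the exact dependence on $\varepsilon$. We also use the classical formula for the evolution of volumes [10], shift realizations [11] and averaging [12]. The instability in our examples is a form of parametric pumping.

Section II states the problem, and Section III collects results on systems without events. Section IV contains the matching bounds. Section V treats a single flow matrix, and Section VI compares the result with (1). The remaining proofs are in the Appendix.

### Notation

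We write $\|\cdot\|$ for the Euclidean and spectral norms, $M^*$ for the conjugate transpose and $\mathrm i$ for the imaginary unit. Inequalities between symmetric matrices are in the semidefinite order. Coordinate vectors are denoted by $\mathbf e_1,\mathbf e_u,\mathbf e_v$.

We identify $\mathbb C^m$ with $\mathbb R^{2m}$. Multiplication by $\mathrm i$ is then a real skew-symmetric matrix $R$ with $R^2=-I$. The complex-linear part of a real $2m\times2m$ matrix $F$ is $\bar F=\frac12(F-RFR)$.

Finally,
$$\eta_n=n^{-1/3}\ln n,\qquad \psi(\xi)=\frac{1-e^{-\xi}}{\xi}\quad(\xi>0).$$
The function $\psi$ decreases, $\xi\psi(\xi)$ increases, and $e^{-\xi}\le\psi(\xi)\le\min(1,1/\xi)$.

## II. Problem formulation

As in [1], consider
$$D^{\sigma_k}\dot X(t)=A^{\sigma_k}X(t),\quad t\in[t_k,t_{k+1}),\qquad X(t_k)=J^{\nu_k}X(t_k^-). \tag{2}$$
The event times $0=t_0<t_1<\cdots$ are unbounded, and $\sigma_k,\nu_k$ range over finite sets. Each $D^i$ is diagonal, with entry $1$ for a slow variable and $\varepsilon\in(0,1)$ for a fast one. The dimension may depend on the mode.

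### A. Dissipative systems

**Assumption 1.** For a given $\lambda>0$, one has $A^i+(A^i)^\top\le-2\lambda I$ and $\|J^j\|\le1$ for all $i,j$.

The first inequality passes to principal submatrices and Schur complements. The fast and reduced matrices of each mode are therefore Hurwitz, as required in [1].

The *minimum dwell-time* of (2) is the infimum of the $\tau>0$ such that (2) is globally asymptotically stable whenever $t_{k+1}-t_k\ge\tau$ for all $k$. Let $\tau^*(n,\varepsilon)$ be its supremum over the systems that satisfy Assumption 1 and have at most $n\ge1$ slow variables in each mode. No bound is placed on $\|A^i\|$, on the number of modes or on the number of fast variables.

Put $g=1/\varepsilon-1$ and
$$G_{n,\varepsilon}(\theta)=1+g\,\psi(g\theta/n)=1+\frac n\theta\big(1-e^{-g\theta/n}\big),\qquad G_{n,0}(\theta)=1+\frac n\theta .$$
For $\varepsilon=0$ we read $g=\infty$. These functions decrease in $\theta$, so $e^\theta=G_{n,\varepsilon}(\theta)$ has a unique positive root $\Theta(n,\varepsilon)$. The properties of $\psi$ give
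$$G_{n,\varepsilon}(\theta)\le1+\min\Big(g,\frac n\theta\Big),\qquad G_{p,\varepsilon}(\theta)\ge\frac pn\,G_{n,\varepsilon}(\theta)\quad(1\le p\le n). \tag{3}$$
In particular, $\Theta(n,\varepsilon)\le\Theta(n,0)\le\ln(1+n)$ for $n\ge2$.

### B. Swap systems

Our examples belong to a small subclass. A *swap system* has state $X=(u,v,w)$ with $u,v$ scalar, no impulses, and two modes satisfying
$$D^1_\varepsilon=\operatorname{diag}(1,\varepsilon,I),\qquad D^2_\varepsilon=\operatorname{diag}(\varepsilon,1,I),\qquad A^i+(A^i)^\top=-2\lambda I .$$
It is specified by the pair $(A^1,A^2)$, which stays fixed when $\varepsilon$ varies.

We call it *$(\tau,\varepsilon)$-unstable* if the matrix
$$e^{\tau(D^2_\varepsilon)^{-1}A^2}\,e^{\tau(D^1_\varepsilon)^{-1}A^1}$$
has spectral radius greater than one. Switching every $\tau$ time units then produces an exponentially growing solution, so the minimum dwell-time is at least $\tau$. Appending decoupled slow variables $\dot w_j=-\lambda w_j$ preserves this property.

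### C. Change of variable

Rescaling time, we take $\lambda=1$ in the lemmas and in all proofs. For one mode $(D,A)$, let $P$ be the orthogonal projection on the fast coordinates, so that $D^{-1}=I+gP$. The variable $e^{t}D^{1/2}X$ has the flow matrix
$$B=I+D^{-1/2}AD^{-1/2},\qquad B+B^\top\le-2gP. \tag{4}$$
Equality holds in (4) exactly when $A+A^\top=-2I$. Since $\|e^{Bt}\|\le1$, the flow $\Phi(t)=e^{tD^{-1}A}$ satisfies
$$\Phi(t)=e^{-t}D^{-1/2}e^{Bt}D^{1/2},\qquad \|\Phi(t)\|^2\le e^{-2t}\big(1+g\|Pe^{Bt}\|^2\big). \tag{5}$$
The question is thus how much of the initial energy can sit in the fast variables at a prescribed instant.

## III. Preliminaries

The first result bounds this amount of energy. The second shows that the main term of the bound can nearly be reached. The three propositions of this section are proved in the Appendix.

**Proposition 1.** *Let $P$ be an orthogonal projection with $\operatorname{rank}(I-P)\le n$, and let $B+B^\top\le-2gP$ with $g>0$. For every integer $p\ge n$ and all $0\le s<t$,*
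$$\|Pe^{Bt}\|^2\le\frac{t}{t-s}\,\psi\Big(\frac{2gt}{p}\Big)+\exp\Big(-2gs\Big(1-\frac{n}{p+1}\Big)\Big).$$

**Proposition 2.** *For every integer $m\ge1$ and every $\xi>0$, there is a skew-Hermitian $\Omega\in\mathbb C^{m\times m}$ such that $L=\Omega-\frac{m\xi}{2}\mathbf e_1\mathbf e_1^*$ satisfies $e^{L}=e^{-\xi/2}I$ and*
$$\big\|\mathbf e_1^*e^{(1-\delta)L}\big\|^2\ge\frac{\psi(\xi)}{e^{\xi\delta}+e^{\xi}/(4m\delta)}\qquad\text{for all }\delta\in(0,\tfrac12).$$

The matrix $L$ acts like a closed delay line with one lossy port. A short pulse travels along it and loses little energy until it reaches the port.

To pass from a complex port to one real fast variable, we use the following form of averaging.

**Proposition 3.** *For fixed $F\in\mathbb R^{2m\times2m}$ and $t>0$,*
$$e^{(\omega R+F)t}=e^{\omega Rt}e^{\bar Ft}+\mathcal O(1/\omega)\qquad\text{as }\omega\to\infty .$$

## IV. Stability analysis

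We first bound the flow between two events.

**Lemma 4.** *Under Assumption 1, consider a mode with at most $n$ slow variables, and let $\theta=2t>0$. Then:*

*(a) $\|\Phi(t)\|^2\le e^{-\theta}(1+4n/\theta)$;*

*(b) $\|\Phi(t)\|^2\le e^{5\eta_n-\theta}\,G_{n,\varepsilon}(\theta)$ if $n\ge n_0$, where $n_0$ is an absolute constant.*

*Proof.* (a) Proposition 1 with $p=2n-1$ and $s=t/2$ gives
$$g\|Pe^{Bt}\|^2\le\frac{2p}{\theta}+ge^{-g\theta/4}\le\frac{4n-2+4/e}{\theta}\le\frac{4n}{\theta}.$$
Now use (5).

(b) Write $\eta=\eta_n$ and $\xi=g\theta/n$. Since $n\eta^3=\ln^3n$, for large $n$ we have
$$\eta\le\tfrac12,\qquad n\eta^2\ge2,\qquad e^{\eta-n\eta^3/2}\le\eta .$$
By (5), it suffices to show that $\|Pe^{Bt}\|^2\le e^{5\eta}\psi(\xi)$. If $\xi\le\eta$, this follows from $\|Pe^{Bt}\|\le1$ and $\psi(\xi)\ge e^{-\eta}$.

If $\xi>\eta$, apply Proposition 1 with $p=\lfloor(1+\eta)n\rfloor$ and $s=\eta t$. Because $\psi(n\xi/p)\le(p/n)\psi(\xi)$, the first term is at most
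$$\frac{1+\eta}{1-\eta}\,\psi(\xi)\le(1+4\eta)\psi(\xi).$$
Because $1-n/(p+1)\ge\eta/2$, the second term is at most
$$e^{-\xi n\eta^2/2}\le\psi(\xi)\,e^{-\xi(n\eta^2/2-1)}\le\psi(\xi)\,e^{\eta-n\eta^3/2}\le\eta\,\psi(\xi).$$
Their sum is at most $e^{5\eta}\psi(\xi)$. ∎

The next lemma turns a concentration of energy into a diverging solution.

**Lemma 5.** *Let $B\in\mathbb R^{N\times N}$ satisfy $B+B^\top=-2g'hh^\top$, where $\|h\|=1$ and $g'>0$. Suppose that $q=e^{B^\top\tau}h$ satisfies*
$$h^\top q=0,\qquad \varrho^2:=e^{-2\tau}(1+g')\|q\|^2>1 .$$
*Then some swap system of dimension $N$ is $(\tau,\varepsilon')$-unstable, where $\varepsilon'=1/(1+g')$.*

*Proof.* Choose orthonormal coordinates with $\mathbf e_u=q/\|q\|$ and $\mathbf e_v=h$. Let $S$ be the permutation exchanging $u$ and $v$, and put
$$A^1=(D^1_{\varepsilon'})^{1/2}(B-I)(D^1_{\varepsilon'})^{1/2},\qquad A^2=SA^1S .$$
By (4), this is a swap system. Let $\Phi^1$ and $\Phi^2=S\Phi^1S$ be its flows at time $\tau$.

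Formula (5) gives $\mathbf e_v^\top\Phi^1=\varrho\,\mathbf e_u^\top$, and hence $\mathbf e_u^\top\Phi^2=\varrho\,\mathbf e_v^\top$. Therefore $\mathbf e_u^\top\Phi^2\Phi^1=\varrho^2\mathbf e_u^\top$. ∎

Two more variables transfer an instability to any smaller time-scale ratio, including the singular limit.

**Lemma 6.** *Suppose that a swap system of dimension $N$ is $(\tau,\varepsilon')$-unstable, and let $0\le\varepsilon_0\le\varepsilon'<1$. Then some swap system of dimension $N+2$ is $(\tau,\varepsilon)$-unstable for all $\varepsilon\in(0,1)$ close enough to $\varepsilon_0$. If the first system has $A^1=A^2$, so does the second.*

*Proof.* Let $c=\sqrt{(1-\varepsilon')/(1-\varepsilon_0)}\le1$. In $\mathbb R^N\times\mathbb R^2$, take the orthonormal vectors
$$a_1=(c\,\mathbf e_v,\sqrt{1-c^2},0),\qquad a_2=(c\,\mathbf e_u,0,\sqrt{1-c^2}),$$
and set
$$\hat D^i_\varepsilon=I-(1-\varepsilon)a_ia_i^\top,\qquad \hat A^i_\Lambda=\operatorname{diag}\left(A^i,\begin{pmatrix}-1&\Lambda\\-\Lambda&-1\end{pmatrix}\right).$$
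In an orthonormal basis beginning with $a_2,a_1$, this is a swap system. The upper left $N\times N$ block of $\hat D^i_{\varepsilon_0}$ is $D^i_{\varepsilon'}$. Hence, as $(\Lambda,\varepsilon)\to(\infty,\varepsilon_0)$,
$$Z^i:=(\hat A^i_\Lambda)^{-1}\hat D^i_\varepsilon\longrightarrow\begin{pmatrix}Y^i&*\\0&0\end{pmatrix},\qquad Y^i=(A^i)^{-1}D^i_{\varepsilon'} .$$

The new and old flows at time $\tau$ are $\hat\Phi^i=\exp(\tau(Z^i)^{-1})$ and $\Phi^i=\exp(\tau(Y^i)^{-1})$. Let $V=\binom{I_N}{0}$, and integrate over small circles around the eigenvalues of $Y^i$, leaving $0$ outside. The holomorphic functional calculus gives
$$\hat\Phi^i\,\frac1{2\pi\mathrm i}\oint(\zeta I-Z^i)^{-1}V\,d\zeta=\frac1{2\pi\mathrm i}\oint e^{\tau/\zeta}(\zeta I-Z^i)^{-1}V\,d\zeta .$$
On these circles, $(\zeta I-Z^i)^{-1}V\to V(\zeta I-Y^i)^{-1}$ uniformly. The two normalized integrals thus tend to $V$ and $V\Phi^i$. By Lemma 4(a), $\hat\Phi^i$ is bounded uniformly in $\Lambda$ and $\varepsilon$. It follows that $\hat\Phi^iV\to V\Phi^i$.

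The matrices $\hat\Phi^2\hat\Phi^1$ are bounded, and each of their limit points $M$ satisfies $MV=V\Phi^2\Phi^1$. Each such $M$ therefore has spectral radius greater than one. By continuity of the spectral radius, so does $\hat\Phi^2\hat\Phi^1$ for all $\Lambda\ge\Lambda_0$ and all $\varepsilon>0$ in a neighborhood of $\varepsilon_0$. Take $\Lambda=\Lambda_0$. ∎

We can now state the main results. Theorems 7 and 8 are proved in the Appendix. In this section, $C$ is an absolute constant.

### A. Upper bound

**Theorem 7.** *Under Assumption 1, let each mode have at most $n$ slow variables, and let $\varepsilon\in(0,1)$. Then (2) is globally asymptotically stable for all event sequences with dwell-time $\tau$ if either*

*(a) $2\lambda\tau\ge\ln(1+4n)$, or*

*(b) $n\ge2$ and $2\lambda\tau>\Theta(n,\varepsilon)+C\eta_n$.*

The order of the reduced model thus controls the dwell-time even when $\varepsilon$ is too large for that model to be accurate.

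### B. Lower bound

**Theorem 8.** *Let $n\ge2$, $\varepsilon_0\in[0,1)$ and*
$$0<2\lambda\tau<\Theta(n,\varepsilon_0)-C\eta_n .$$
*There is a swap system with $n$ slow variables that is $(\tau,\varepsilon)$-unstable for all $\varepsilon\in(0,1)$ close enough to $\varepsilon_0$.*

Taking $\varepsilon_0=\varepsilon$ and using Theorem 7 gives the announced law.

**Corollary 9.** *For all $n\ge2$ and $\varepsilon\in(0,1)$,*
$$\big|2\lambda\,\tau^*(n,\varepsilon)-\Theta(n,\varepsilon)\big|\le C\,n^{-1/3}\ln n .$$

Table I shows the three regimes. In the first, $g\Theta/n\to0$, so $e^\Theta\sim1/\varepsilon$. In the other two, $e^\Theta\ge G_{n,\varepsilon}(\ln(1+n))$ gives $\Theta\sim\ln n$. The entries then follow from the equation defining $\Theta$.

**Table I.** Worst-case dwell-time under Assumption 1 as $n\to\infty$.

| Limit of $\varepsilon n/\ln n$ | $2\lambda\,\tau^*(n,\varepsilon)$, up to $o(1)$ |
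|---|---|
| $\infty$ | $\ln(1/\varepsilon)$ |
| $c\in(0,\infty)$ | $\ln n-\ln\ln n+\ln(1-e^{-1/c})$ |
| $0$ | $\ln n-\ln\ln n$ |

### C. The singular limit

The case $\varepsilon_0=0$ of Theorem 8 is the setting of [1]. The matrices are fixed first, and the instability holds for every sufficiently small $\varepsilon$.

Suppose that a two-term bound $\tau_0(n,\lambda)+r(\varepsilon)$ on the minimum dwell-time held under Assumption 1, with $r(\varepsilon)\to0$. Allow both $r$ and the threshold on $\varepsilon$ to depend on the system. Theorem 8 forces
$$\tau_0(n,\lambda)\ge\frac{\Theta(n,0)-C\eta_n}{2\lambda}=\frac{\ln n-\ln\ln n+o(1)}{2\lambda}.$$
By Theorem 7, the value $(\Theta(n,0)+C\eta_n)/(2\lambda)$ works with $r=0$ and no threshold.

## V. Extension to the case of a single flow matrix

In Theorem 8, both $A^i$ and $D^i$ switch. Switching $D^i$ alone accounts for all but a bounded part of the dwell-time.

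**Theorem 10.** *Let $n\ge3$, $\varepsilon_0\in[0,1)$ and*
$$0<2\lambda\tau<\Theta(n,\varepsilon_0)-1-\ln\frac n{n-2}.$$
*There is a swap system with $n$ slow variables and $A^1=A^2$ that is $(\tau,\varepsilon)$-unstable for all $\varepsilon\in(0,1)$ close enough to $\varepsilon_0$.*

The proof is in the Appendix. We do not know whether the loss of $1$ can be reduced.

## VI. Illustration on low-dimensional dynamics

Take $\lambda=1$, $b>1$ and the planar swap system
$$A^1=A^2=\begin{pmatrix}-1&-b\\ b&-1\end{pmatrix}.$$
Its slow manifolds are $v=bu$ and $u=-bv$. Each switch multiplies the reduced state by $\pm b$, and between switches this state decays at rate $1+b^2$. With the best weights, the first term of (1) is $\ln b/(1+b^2)$, which is bounded in $b$. The coupling that amplifies at the switch also damps during the flow.

Now append a slow variable $\dot w=-w$. The reduced flow matrices become $\operatorname{diag}(-1-b^2,-1)$, and the reduced jump matrices become $\operatorname{diag}(\pm b,1)$. For every choice of Lyapunov matrices, $\lambda_s\le1$. Also $\gamma_{11}\ge b$, because the product of the two jump matrices has spectral radius $b^2$. The first term of (1) is therefore at least $\ln b$. Theorem 7(a) gives the dwell-time $\ln3$ for all $b$ and all $\varepsilon\in(0,1)$.

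The planar example also suggests why $\ln n$ appears. In the systems of Theorem 10, the damping caused by the fast variable is shared equally among about $n$ directions. The squared gain at a switch can then be about $n$ times larger for the same decay rate.

## VII. Conclusion

For dissipative modes and non-expansive jumps, the dwell-time of [1] can be made independent of the coupling, of the number of fast variables and of $\varepsilon$. It cannot also be made independent of the number $n$ of slow variables. We determined its worst-case value up to an additive error that vanishes as $n\to\infty$, uniformly in $\varepsilon$. One pair of variables exchanging their nature attains that value within the same error.

The examples use large couplings, whose size we have not estimated. The sharp additive constant for a single flow matrix remains open.

## Appendix

*Proof of Proposition 1.* We may assume $P\ne0$. Let $E(r)=e^{Br}$, which is a contraction for $r\ge0$. Choose a unit vector $h$ in the range of $P$ with $\|E(t)^\top h\|=\|PE(t)\|$, and set
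$$q(r)=E(r)^\top h,\qquad W(r)=2g\int_0^rq(r')q(r')^\top dr' .$$
Since $q(r+r')=E(r')^\top q(r)$, the function $\|q(r)\|$ is non-increasing.

*Step 1: the leading eigenvalues of $W(t)$.* From $hh^\top\le P$ we get $\frac d{dr}E^\top E\le-2g\,qq^\top$. Hence $I-W\ge E^\top E>0$, and
$$\frac d{dr}\ln\det(I-W)=-2g\,q^\top(I-W)^{-1}q\ge-2g\,h^\top E(E^\top E)^{-1}E^\top h=-2g .$$
Let $w_1\ge w_2\ge\cdots$ be the eigenvalues of $W(t)$, completed by zeros if necessary. They lie in $[0,1)$, so
$$\prod_{j\le p}(1-w_j)\ge\det(I-W(t))\ge e^{-2gt}.$$
The arithmetic-geometric mean inequality gives
$$\sum_{j\le p}w_j\le p\big(1-e^{-2gt/p}\big)=2gt\,\psi(2gt/p). \tag{6}$$

*Step 2: a low-rank approximation of $E(s)$.* Let $\beta=\exp(-2gs(1-\frac n{p+1}))$. We claim that some orthogonal projection $\Pi$ of rank at most $p$ satisfies
$$\|E(s)(I-\Pi)\|^2\le\beta. \tag{7}$$
If the dimension is at most $p$, take $\Pi=I$.

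Otherwise, let $\mu_1\ge\dots\ge\mu_{p+1}$ be the leading singular values of $E(s)$, and let the columns of $Z_0$ be corresponding orthonormal right singular vectors. Put $Z(r)=E(r)Z_0$, and let $\Pi_r=Z(Z^\top Z)^{-1}Z^\top$ be the orthogonal projection on its range. Then
$$\frac d{dr}\ln\det(Z^\top Z)=\operatorname{tr}\big((B+B^\top)\Pi_r\big)\le-2g\operatorname{tr}(P\Pi_r)\le-2g(p+1-n).$$
Thus $\mu_1^2\cdots\mu_{p+1}^2\le\beta^{p+1}$, so $\mu_{p+1}^2\le\beta$. The projection on the first $p$ right singular vectors satisfies (7).

*Step 3: conclusion.* For $r\ge s$, (7) gives
$$\|(I-\Pi)q(r)\|^2=\|h^\top E(r-s)E(s)(I-\Pi)\|^2\le\beta .$$
Therefore
$$(t-s)\|q(t)\|^2\le\int_s^t\|q(r)\|^2dr\le\frac{\operatorname{tr}(\Pi W(t))}{2g}+(t-s)\beta .$$
Since $\operatorname{tr}(\Pi W(t))\le\sum_{j\le p}w_j$, the result follows from (6). ∎

*Proof of Proposition 2.* Let $\mathcal H\subset L^2(0,\infty)$ be the complex span of the functions $e^{(-\xi/2+2\pi\mathrm ij)s}$, $0\le j<m$. Let $L$ be differentiation on $\mathcal H$. Then $(e^{rL}f)(s)=f(s+r)$, so $e^L=e^{-\xi/2}I$.

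In orthonormal coordinates, write $f(0)=z^*f$. The identity $2\operatorname{Re}\langle Lf,f\rangle=-|f(0)|^2$ says that $L+L^*=-zz^*$. Taking traces gives $\|z\|^2=m\xi$. Choose the coordinates so that $z=\sqrt{m\xi}\,\mathbf e_1$. Then $L$ has the required form, and
$$|f(r)|^2\le m\xi\,\|\mathbf e_1^*e^{rL}\|^2\,\|f\|_{L^2}^2\qquad(f\in\mathcal H). \tag{8}$$

Take $r=1-\delta$ and
$$f(s)=e^{-\xi(s-r)/2}\sum_{j=0}^{m-1}e^{2\pi\mathrm ij(s-r)},$$
so that $f(r)=m$. Summing over periods and substituting $y=r-s$ gives
$$(1-e^{-\xi})\|f\|_{L^2}^2=\int_{-\delta}^{1-\delta}e^{\xi y}\,\frac{\sin^2(\pi my)}{\sin^2(\pi y)}\,dy .$$
The quotient of sines has integral $m$ over a period, so $[-\delta,\delta]$ contributes at most $me^{\xi\delta}$. The rest contributes at most
$$e^\xi\int_\delta^{1-\delta}\frac{dy}{\sin^2(\pi y)}=\frac{2e^\xi}\pi\cot(\pi\delta)\le\frac{e^\xi}{4\delta}.$$
Substituting these bounds in (8) proves the claim. ∎

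*Proof of Proposition 3.* The matrix $\bar F$ commutes with $R$, and $\tilde F=F-\bar F$ anticommutes with $R$. With $T=I+R\tilde F/(2\omega)$, expansion gives
$$T^{-1}(\omega R+F)T=\omega R+\bar F+\mathcal O(1/\omega).$$
This matrix and $\omega R+\bar F$ have symmetric parts bounded in $\omega$. Their exponentials are therefore uniformly bounded on $[0,t]$. By variation of constants, they differ by $\mathcal O(1/\omega)$. Since $T=I+\mathcal O(1/\omega)$, the result follows. ∎

*Proof of Theorem 7.* Let $\theta=2\tau$. Both bounds of Lemma 4 decrease with time.

In case (a), $\theta\ge\ln5>1$, so $e^{-\theta}(1+4n/\theta)<1$. In case (b) with $n\ge n_0$ and $C\ge5$,
$$e^{5\eta_n-\theta}G_{n,\varepsilon}(\theta)\le e^{5\eta_n-\theta+\Theta(n,\varepsilon)}<1 .$$
For $2\le n<n_0$, enlarge $C$ so that the condition in (b) implies the condition in (a).

In each case, since the jumps are non-expansive, $\|X(t_{k+1})\|\le\varrho\|X(t_k)\|$ for a fixed $\varrho<1$. By (5), $\|X(t)\|\le\varepsilon^{-1/2}\|X(t_k)\|$ on $[t_k,t_{k+1})$. Global asymptotic stability follows. ∎

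*Proof of Theorem 8.* We may assume that $n$ is large, since for bounded $n$ a large $C$ makes the hypothesis empty. Put
$$\theta=2\tau\le\ln(1+n),\qquad g=\frac1{\varepsilon_0}-1,\qquad m=\Big\lfloor\frac{n-1}2\Big\rfloor,\qquad \xi=\min\Big(\frac{g\theta}{2m},\frac{\ln m}3\Big).$$
Take $\Omega$ and $L$ from Proposition 2. The entire function $\phi(\delta)=\mathbf e_1^*e^{(1-\delta)L}\mathbf e_1$ is nonzero at $0$. We can thus choose $\delta\in[m^{-1/3},2m^{-1/3}]$ with $\phi(\delta)\ne0$.

*Step 1: construction.* Let $h$ be $\mathbf e_1$ regarded as a vector of $\mathbb R^{2m}$, and define
$$g'=(1-\delta)\frac{2m\xi}{\theta}\le g,\qquad B_\omega=\omega R+\frac{1-\delta}\tau\,\Omega-g'hh^\top,\qquad q_\omega=e^{B_\omega^\top\tau}h .$$
Then $B_\omega+B_\omega^\top=-2g'hh^\top$. The complex-linear part of $hh^\top$ is $\frac12\mathbf e_1\mathbf e_1^*$, so that of $B_\omega-\omega R$ is $(1-\delta)L/\tau$. By Proposition 3,
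$$h^\top q_\omega=\operatorname{Re}\big(e^{\mathrm i\omega\tau}\phi(\delta)\big)+\mathcal O(1/\omega),\qquad \|q_\omega\|\to\|\mathbf e_1^*e^{(1-\delta)L}\| .$$
The first expression is continuous and takes both signs for arbitrarily large $\omega$. It therefore has arbitrarily large zeros.

*Step 2: the gain.* Let $y=1-e^{-\xi}$. Since $\psi(\xi)\ge1-y$,
$$(1+g')\psi(\xi)\ge(1-\delta)\Big(1-y+\frac{2m}\theta y\Big)\ge(1-\delta)\Big(1-\frac\theta{2m}\Big)\Big(1+\frac{2m}\theta y\Big).$$
The choice of $\xi$ gives $y\ge(1-m^{-1/3})(1-e^{-g\theta/(2m)})$. Using (3) and $2m\ge n-2$, we obtain
$$1+\frac{2m}\theta y\ge(1-m^{-1/3})\Big(1-\frac2n\Big)G_{n,\varepsilon_0}(\theta).$$
Moreover, $\xi\le\frac13\ln m$ gives
$$e^{\xi\delta}+\frac{e^\xi}{4m\delta}\le\exp\Big(\tfrac23m^{-1/3}\ln m\Big)+\tfrac14m^{-1/3}=1+\mathcal O(\eta_n).$$
Combining these estimates with Proposition 2, we get, for an absolute constant $C$,
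$$\lim_{\omega\to\infty}e^{-\theta}(1+g')\|q_\omega\|^2\ge e^{-\theta-C\eta_n}G_{n,\varepsilon_0}(\theta)\ge e^{\Theta(n,\varepsilon_0)-\theta-C\eta_n}>1 .$$

*Step 3: conclusion.* Take a sufficiently large $\omega$ with $h^\top q_\omega=0$. Lemma 5 gives a $(\tau,\varepsilon')$-unstable swap system of dimension $2m$, with $\varepsilon'=1/(1+g')\ge\varepsilon_0$. Lemma 6 gives the required instability in dimension $2m+2\le n+1$. If necessary, append one decoupled slow variable. ∎

*Proof of Theorem 10.* Put $\theta=2\tau$, $g=1/\varepsilon_0-1$, $m=\lfloor(n-1)/2\rfloor$ and
$$g'=\min\Big(g,\frac{2m}\theta\Big),\qquad \xi=\frac{g'\theta}{2m}\le1,\qquad r=\sqrt{1+g'},\qquad \varepsilon'=r^{-2}\ge\varepsilon_0 .$$
Take $\Omega$ and $L$ from Proposition 2, and let $u+\mathrm iv$ be the first coordinate of $\mathbb C^m$. Splitting off this coordinate, write
$$\frac\Omega\tau=\begin{pmatrix}\mathrm i\alpha&-b^*\\ b&\Omega'\end{pmatrix},$$
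and define
$$S_0=\begin{pmatrix}\mathrm i/r&0\\0&\mathrm iI\end{pmatrix},\qquad S_1=\begin{pmatrix}\mathrm i\alpha/r&-\frac2{1+r}b^*\\ \frac2{1+r}b&\Omega'\end{pmatrix}.$$
As real matrices, $S_0$ and $S_1$ are skew-symmetric. Hence
$$A^1=A^2=-I+\omega S_0+S_1$$
defines a swap system of dimension $2m$.

Let $\Delta_i=(D^i_{\varepsilon'})^{-1/2}$. On the $(u,v)$ plane, $\Delta_1$ and $\Delta_2$ act as $d_1=\operatorname{diag}(1,r)$ and $d_2=\operatorname{diag}(r,1)$. On that plane $d_iRd_i=rR$, and the complex-linear part of $d_i$ is $(1+r)/2$. Consequently, for both modes,
$$\Delta_iS_0\Delta_i=R,\qquad \overline{\Delta_iS_1\Delta_i}=\Omega/\tau .$$

With $P_1=\mathbf e_v\mathbf e_v^\top$ and $P_2=\mathbf e_u\mathbf e_u^\top$, the matrices (4) are
$$B^i=\omega R+\Delta_iS_1\Delta_i-g'P_i .$$
The complex-linear part of $B^i-\omega R$ is $\Omega/\tau-\frac{g'}2\mathbf e_1\mathbf e_1^*=L/\tau$.

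Let $\omega\to\infty$ with $\omega\tau\in\frac\pi2+2\pi\mathbb Z$. Propositions 2 and 3, together with (5), show that the flows at time $\tau$ satisfy
$$\Phi^i\to e^{-\tau-\xi/2}\Delta_iR\Delta_i^{-1}.$$
Now $\Delta_1R\Delta_1^{-1}\mathbf e_u=r\mathbf e_v$ and $\Delta_2R\Delta_2^{-1}\mathbf e_v=-r\mathbf e_u$. The limit of $\Phi^2\Phi^1$ thus has the eigenvalue $-(1+g')e^{-\theta-\xi}$. By (3), its modulus is at least
$$e^{-\theta-1}G_{2m,\varepsilon_0}(\theta)\ge\Big(1-\frac2n\Big)e^{\Theta(n,\varepsilon_0)-\theta-1}>1 .$$
For large $\omega$ in the chosen sequence, the system is therefore $(\tau,\varepsilon')$-unstable. Apply Lemma 6 and, if necessary, append one decoupled slow variable. ∎
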